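# The Value of Delay in Performative Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When an environment adjusts gradually to a deployed policy, a learner can retrain in every round or hold its policy for $k$ rounds between retrainings. In existing guarantees, such a delay saves computation but costs deployments. We ask whether delay can also *save* deployments, and whether anything else, such as replaying old data, damping or momentum, can take its place.

We study environments in which retraining on the limiting MDP would converge, but whose transient response has a large gain $K$ and fades by a factor $\epsilon=e^{-1/\tau}$ per round. For every $k\le\tau\ln K$, the best smooth learner with a clock of period $k$ needs $\Theta((\tau+k)K\epsilon^k)$ rounds per constant-factor reduction of the error, even with unlimited memory. A damped version of Delayed Repeated Retraining (DRR) attains this bound. Without a clock the cost is therefore $\Theta(\tau K)$, whereas DRR with a suitable delay needs only $\Theta(\tau\ln K)$. As $K\to\infty$, DRR is optimal among all learners, including its leading constant.

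## 1 Introduction

A deployed model can change the data it will later be trained on. This is studied as *performative prediction* (Perdomo et al., 2020) and, when the model is a policy in a Markov decision process (MDP), as *performative reinforcement learning* (Mandal et al., 2023). The usual goal is a stable policy, meaning one that is optimal in the environment it creates.

Rank et al. (2024) let the MDP adjust to the policy over many rounds, and they analyze three algorithms. Repeated Retraining (RR) updates the policy in every round. Delayed Repeated Retraining (DRR) waits $k$ rounds between updates. Mixed DRR (MDRR) also trains on the data collected while waiting.

Measured in deployments, waiting comes out worse in their guarantees: accuracy $\delta$ takes $O(\ln(1/\delta))$ rounds with RR and $O(\ln^2(1/\delta))$ with DRR. Brown et al. (2022) obtain the same two rates in supervised learning and conclude that delay is unnecessary there.

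Both comparisons assume that the whole feedback loop is a contraction. Let $\iota$ and $\epsilon$ be the sensitivities of the environment to the policy and to its own past, and let $L$ be the Lipschitz constant of retraining. The conditions of both papers imply that
$$K=\frac{L\iota}{1-\epsilon}$$
is below $1$.

However, $K$ also counts effects that wear off. Users of a platform may react strongly to a change and then get used to it, so $K$ can be large even though the lasting effect is harmless. Moreover, $L$ grows like $1/\lambda$ as the regularization $\lambda$ is reduced, and a small $\lambda$ is needed for a good policy. This leads to our question.

*Suppose retraining would converge if the environment responded instantly. How much does a delay of $k$ rounds help, and can a learner obtain the same benefit without waiting?*

**Table 1: Overview of the results.** The entries are optimal worst-case numbers of rounds per factor $e$ of accuracy (Definition 1). Here $\tau=1/\ln(1/\epsilon)$, $\epsilon\ge 1/2$ and $K\ge16$. The contraction factor $q\in(0,1)$ of retraining on limiting MDPs is fixed, and $o(1)$ refers to $K\to\infty$.

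| Learners | Optimal time constant | Attained by | Theorems |
|---|---|---|---|
| smooth, period $1$ | $\Theta(\tau K)$ | damped RR | 1, 4 |
| smooth, period $k\le\tau\ln K$ | $\Theta\big((\tau+k)K\epsilon^k\big)$ | damped DRR or MDRR | 1, 4 |
| arbitrary, randomized | $(1+o(1))\,\tau\ln K/\ln(1/q)$ | DRR or MDRR | 2, 5 |

**Contributions**

- *Algorithms:* DRR and MDRR converge linearly for arbitrarily large $K$, with a delay that does not depend on $\delta$. Damping makes every shorter delay work as well. A finite-sample version needs only one sample per deployment.
- *Characterization of delay:* Our main result is a matching lower bound for every period $k\le\tau\ln K$. It covers all smooth learners, with arbitrary memory and arbitrary, even negative, weights on past data. None of them improves on waiting and damping by more than a constant factor.
- *Optimality:* As $K\to\infty$, no learner of any kind improves on the leading term of the rate of DRR.

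### 1.1 Related Work

**Performative Prediction and RL.** The closest works are Brown et al. (2022) and Rank et al. (2024). Li and Wai (2022) and Ray et al. (2022) give upper bounds for other models of gradual response. Khorsandi et al. (2025) prove rate lower bounds for learners that train on affine combinations of past datasets. Their environments respond instantly, so delay plays no role.

Farina and Perdomo (2026a,b) and Mandal (2026) remove or weaken sensitivity assumptions by passing to mixtures or sequences of models. We seek a single stable policy, which is PPAD-hard to find in performative prediction without some contraction (Anagnostides et al., 2026). We know of no earlier lower bound in these settings that depends on the delay.

**Control Theory.** It is classical that an unknown stable plant can be regulated with a small gain (Davison, 1976; Simpson-Porco, 2021) or by slow sampling (Åström, 1980). Our upper bounds are quantitative versions of these two ideas. It is also known that periodic controllers can have far larger gain margins than time-invariant ones (Khargonekar et al., 1985; Francis and Georgiou, 1988). Our main theorem goes in the other direction and limits what a given period can achieve.

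Its proof uses the lifting of Khargonekar et al. (1985), the conformal mapping method of Tannenbaum (1980), and a Schwarz lemma for the spectral radius (see Ransford and White, 1991). The new ingredient is an environment for which these tools give a tight bound at each period.

**Lower Bounds in Optimization.** Arjevani et al. (2016) bound the rates of stationary optimization methods by spectral arguments, in a similar spirit to Theorem 4. Theorem 5 adapts the standard chain of hidden directions (Nesterov, 2004; Woodworth and Srebro, 2016). Arjevani et al. (2020) use such a chain with delayed feedback.

## 2 Preliminaries

We follow the setting of Rank et al. (2024).

**Markov Decision Processes.** Fix finite sets $S$ and $A$, a discount factor $\gamma$ and an initial distribution $\rho$. An *environment* is a pair $x=(P,r)$ of transition probabilities and rewards in $[0,1]$, with norm $\|x\|=\|P\|_2+\|r\|_2$. Environments lie in a closed convex set $\mathcal X$. Policies are represented by occupancy measures, and retraining on $x$ returns
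$$G(x)=\arg\max_{d\ge0}\ \langle r,d\rangle-\tfrac\lambda2\|d\|_2^2\quad\text{s.t.}\quad\sum_a d(s,a)=\rho(s)+\gamma\sum_{s',a}d(s',a)P(s',a,s)\ \ \forall s.$$

The learner first observes $x_0$. In round $t\ge1$ it deploys some $d_t$ from a convex set $\mathcal D\supseteq G(\mathcal X)$ and observes $x_t=F(d_t,x_{t-1})$. The response model $F:\mathcal D\times\mathcal X\to\mathcal X$ is unknown.

**Sensitivity Assumptions.** The first assumption follows from Assumption 1 of Rank et al., with $\epsilon=\max(\epsilon_p,\epsilon_r)$.

**Assumption 1.** $\|F(d,x)-F(d',x')\|\le\iota\|d-d'\|_2+\epsilon\|x-x'\|$, where $\epsilon<1$.

**Assumption 2.** $\|G(x)-G(x')\|_2\le L\|x-x'\|$ on $\mathcal X$.

If only the rewards change, $G$ projects $r/\lambda$ onto a fixed convex set, so we can take $L=1/\lambda$. Appendix A gives a valid $L$ in general.

**Solution Concept.** If $d$ is deployed forever, the environment converges to the fixed point $M(d)$ of $F(d,\cdot)$, the *limiting MDP*. Applying Assumption 1 to two fixed points gives
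$$\|M(d)-M(d')\|\le\tfrac{\iota}{1-\epsilon}\|d-d'\|_2.\tag{1}$$
An occupancy measure $d_S$ is *stable* if $d_S=G(M(d_S))$. We write $x_S=M(d_S)$. The next assumption says that retraining would converge under an instant response.

**Assumption 3.** There are $d_S\in\mathcal D$ and $q\in[0,1)$ such that $\|G(M(d))-d_S\|_2\le q\|d-d_S\|_2$ for all $d\in\mathcal D$.

Let $\mathcal I(\epsilon,K,q)$ be the class of instances, of any size, that satisfy Assumptions 1–3 with $L\iota/(1-\epsilon)\le K$.

If $K<1$, then RR contracts $\|x_t-x_S\|$ by the factor $\epsilon+L\iota<1$ in every round. This is the regime of prior work. We are interested in slow environments with strong transients, and we assume throughout that $\epsilon\ge1/2$ and $K\ge16$. Define
$$\tau=\frac1{\ln(1/\epsilon)},\qquad k^*=\tau\ln K,\qquad \Psi(k)=K\,\frac{k\,\epsilon^k}{1-\epsilon^k}.$$
Since $\max(\tau,k)\le k/(1-\epsilon^k)\le\tau+k$, the quantity $\Psi(k)$ is within a factor $2$ of $(\tau+k)K\epsilon^k$.

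**Learners.** A learner is a sequence of possibly randomized maps $d_t=\Phi_t(x_0,\dots,x_{t-1})$. It may know $S,A,\gamma,\rho,\lambda,\mathcal X,\mathcal D$ and the constants $\iota,\epsilon,L,q$. The initial error is $\Delta_0=L\|x_0-x_S\|$.

**Definition 1.** A learner has *time constant* $\mathsf T$ if there is a $C$ such that, on every instance of $\mathcal I(\epsilon,K,q)$,
$$\mathbb E\|d_t-d_S\|_2\le Ce^{-t/\mathsf T}\Delta_0\quad\text{for all }t\ge1.$$

Such a learner reaches accuracy $\delta$ after $\mathsf T\ln(C\Delta_0/\delta)$ deployments.

## 3 Delayed Repeated Retraining with Damping

Algorithm 1 adds a step size to the algorithms of Rank et al.

> **Algorithm 1: Damped DRR and MDRR**
>
> **Input:** delay $k$, step size $\eta\in(0,1]$, weights $w_1,\dots,w_k\ge0$ with sum $1$.
>
> Set $d^{(0)}=G(x_0)$. For $i=0,1,2,\dots$:
> 1. Deploy $d^{(i)}$ for $k$ rounds and form $\bar x_i=\sum_{g=1}^kw_gx_{ik+g}$.
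> 2. Set $d^{(i+1)}=(1-\eta)d^{(i)}+\eta\,G(\bar x_i)$.

The weights enter the analysis only through $\omega=\sum_gw_g\epsilon^g$. DRR uses $w_k=1$, so $\omega=\epsilon^k$. MDRR uses $w_g\propto v^g$ with $v>1/\epsilon$, which gives $\omega\le\frac{\epsilon(v-1)}{v\epsilon-1}\epsilon^k$. In particular, $\omega\le2\epsilon^k$ for $v=\epsilon^{-2}$.

**Theorem 1 (short delays, proof in Appendix B).** *Suppose $K\omega\ge1$. Let $\Lambda=K\omega/(1-\epsilon^k)$ and $\eta=(1-q)/(10\Lambda)$. Then*
$$\|d^{(i)}-d_S\|_2\le\frac{4K\omega}{1-q}\exp\Big(-\frac{(1-q)^2\,i}{20\Lambda}\Big)\Delta_0 .$$
*In particular, damped DRR with delay $k\le k^*$ has time constant $20\Psi(k)/(1-q)^2$.*

Once the delay is somewhat larger than $k^*$, no damping is needed.

**Theorem 2 (long delays, proof in Appendix B).** *Let $0<\nu<1-q$, and suppose $K\omega\le\nu^2/4$ and $\eta=1$. Then*
$$\|d^{(i)}-d_S\|_2\le(q+\nu)^i\Delta_0 .$$
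*In particular, DRR with $k=\lceil\tau\ln(4K/\nu^2)\rceil$ has time constant $k/\ln\frac1{q+\nu}$.*

Earlier analyses wait until the transient is small compared with $\delta$. Here it only has to be small compared with the current error, which removes one factor of $\ln(1/\delta)$.

### 3.1 Finite Sample Guarantees

Suppose that in rounds $t\ge1$ the learner sees only an estimate $\hat x_t$ built from $m$ samples. Conditionally on the past, assume that $\hat x_t$ is unbiased and that $\mathbb E\|\hat x_t-x_t\|_2^2\le\sigma^2/m$. For example, if state-action pairs are drawn with known probabilities of at least $p_{\min}$, importance weighting gives $\sigma^2\le2|S||A|/p_{\min}$. This coverage condition differs from the overlap assumption of Rank et al.

**Theorem 3 (proof in Appendix B).** *Let $D\ge\Delta_0$, $\nu=(1-q)/3$ and $k=\lceil\tau\ln(4K/\nu^2)\rceil$. Start from $d^{(0)}=G(x_0)$. In block $i$, deploy $d^{(i)}$ for $k-1+n_i$ rounds, where*
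$$n_i=\Big\lceil\frac{2L^2\sigma^2}{m\nu^2D^2(1-\nu)^{2i}}\Big\rceil .$$
*Obtain $d^{(i+1)}$ by retraining on the Euclidean projection onto $\mathcal X$ of the average of the last $n_i$ estimates. For all $m\ge1$ and $0<\delta<D$, the expected error is at most $\delta$ after*
$$k\Big\lceil\frac{3\ln(D/\delta)}{1-q}\Big\rceil+\frac{54L^2\sigma^2}{(1-q)^3m\,\delta^2}\quad\text{rounds.}$$

The costs of waiting and of sampling are thus additive.

## 4 Learners with a Short Clock

Algorithm 1 makes little use of its history. A better learner might filter out the transient, extrapolate it, or shape its deployments to cancel it. We now show that none of this replaces waiting.

**Definition 2.** A deterministic learner is *$k$-periodic* if $k$ uneventful rounds at the start leave no trace:
$$\Phi_{t+k}(x_0,\underbrace{x_0,\dots,x_0}_{k},x_1,\dots,x_{t-1})=\Phi_t(x_0,x_1,\dots,x_{t-1}).$$
It is *smooth* if each $\Phi_t$ is differentiable at every constant history $(x,\dots,x)$ for which $x$ is in the relative interior of $\mathcal X$ and all entries of $G(x)$ are positive.

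Near such an $x$ the constraints $d\ge0$ are inactive. The remaining constraints have full row rank, so $G$ is differentiable there. Hence Algorithm 1 is smooth and $k$-periodic.

The following learners are smooth and $1$-periodic when they are initialized at $x_0$ and $G(x_0)$:

- RR and proximal retraining;
- retraining on an exponential moving average of past environments;
- retraining on a sliding window of any length, with fixed and possibly negative weights that sum to $1$;
- projected gradient methods with constant step size and momentum.

**Theorem 4 (proof in Appendix C).** *Let $1\le k\le k^*$ and $q\in[0,1)$. If a smooth $k$-periodic learner has time constant $\mathsf T$, then*
$$\mathsf T\ge\tfrac15\Psi(k).$$
*This already holds for MDPs with $2k$ states, two actions and fixed transitions, for any $\lambda>0$ and any $\gamma$.*

Together with Theorem 1, this determines the value of every delay up to $k^*$.

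**Corollary 1.** *For $1\le k\le k^*$, the infimum $\mathsf T_k$ of the time constants of smooth $k$-periodic learners satisfies*
$$\frac15\,\Psi(k)\le\mathsf T_k\le\frac{20}{(1-q)^2}\,\Psi(k).$$

Delays below $\tau$ gain only a constant factor. Beyond that, each additional round of waiting multiplies the cost by about $\epsilon$, until the cost is of order $\tau\ln K$.

In the hard instances, the policy has no lasting effect on which action is better, so $q=0$ for every $\lambda$. For fixed $\iota$ and $\epsilon$, the price of a small regularizer is therefore of order $1/\lambda$ without a clock, and at most of order $\ln(1/\lambda)$ with one.

The proof uses an environment that reacts only to the difference between the current policy and the policy of $k$ rounds earlier. The sign and strength of the reaction are unknown. For $k=1$ this is a pure novelty effect. The reaction to any $k$-periodic pattern dies out, so the matrix describing one period of the feedback loop vanishes at frequency zero, while its derivative there is large. Fast convergence would force the eigenvalues of this matrix to avoid two real half-lines on a large disc. A Schwarz lemma shows that these properties are incompatible.

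Some regularity is needed in Theorem 4. A learner that starts DRR at the first round with $x_t\ne x_0$ is $1$-periodic and as fast as DRR. It builds its own clock by a discontinuous test, which smoothness excludes.

## 5 Arbitrary Learners

A general learner may choose its delays adaptively, randomize, or try to identify $F$. The next result bounds what this can achieve.

**Theorem 5 (proof in Appendix D).** *Let $q\in(0,1)$. For every integer $N\ge1$ and every randomized learner, there is an instance in $\mathcal I(\epsilon,K,q)$ on which, with probability at least $1/2$,*
$$\|d_t-d_S\|_2\ge\frac{1-q}{2(K+2)}\,q^N\Delta_0\qquad\text{for all }t\le N\tau\ln\frac K{2q}.$$
*Consequently, every time constant satisfies $\mathsf T\ge\tau\ln\frac{K}{2q}\big/\ln\frac1q$.*

We combine this with Theorem 2 for $\nu=1/\ln K$, and with the bound $\mathsf T\ge\tau K\epsilon^k/5$ from Theorem 4.

**Corollary 2.** *Fix $q\in(0,1)$ and let $K\to\infty$. The optimal time constant over all learners is $(1+o(1))\,k^*/\ln(1/q)$. DRR, and MDRR with $v=\epsilon^{-2}$, attain it with delay $(1+o(1))k^*$. Every smooth periodic learner that comes within a factor $K^{o(1)}$ of it has period at least $(1-o(1))k^*$.*

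## 6 Conclusion

When the transient response of an environment is strong, waiting reduces the dependence of the convergence time on $K$ from linear to logarithmic. For smooth learners, no use of past data achieves the same effect. The delay $k^*=\tau\ln K$ is, to first order, both sufficient and necessary.

Our results are worst-case statements, and they leave some questions open. Corollary 1 does not determine the dependence on $q$ as $q\to1$. The hard instances grow with $k$ in Theorem 4 and with $N$ in Theorem 5, so better rates may be possible for MDPs of a fixed size. The same holds for special response models such as geometric decay.

# Appendix

## A Additional Theoretical Results

Lemma 1 of Rank et al. (2024) states a Lipschitz constant for $G$ that is proportional to $1/\lambda$. When transitions vary, a term independent of $\lambda$ is also needed: with a single action, $G$ depends on $P$ but not on $\lambda$. We therefore give a direct bound.

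**Proposition 1.** *Let $H=1/(1-\gamma)$. Assumption 2 always holds with $L=\frac32\sqrt{|S|}\,(H/\lambda+2H^2)$.*

*Proof.* Write the constraints as $Bd=\rho$, so that $(B^\top V)(s,a)=V(s)-\gamma\sum_{s'}P(s,a,s')V(s')$. Let $d=G(P,r)$. By first-order optimality, $d$ is an optimal occupancy measure for the unregularized reward $g=r-\lambda d$.

Let $V$ be the optimal value function of $(P,g)$. Then $\|V\|_\infty\le H(1+\lambda H)$, and the slack $\chi=B^\top V-g$ satisfies $\chi\ge0$ and $\langle\chi,d\rangle=0$. Use primes for a second environment, and put
$$D=\|d-d'\|_2,\qquad p=\sqrt{|S|}\,\|P-P'\|_2,\qquad \xi=r-r'-(B-B')^\top V'.$$
We have three estimates.

- $\|\xi\|_2\le\|r-r'\|_2+pH(1+\lambda H)$.
- $\|B(d-d')\|_1=\|(B'-B)d'\|_1\le Hp$.
- $\|V-V'\|_\infty\le H(\|\xi\|_2+\lambda D)$, because $V'$ is the optimal value function for transitions $P$ and reward $g'+(B-B')^\top V'=g-\xi+\lambda(d-d')$.

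Now $\langle\chi-\chi',d-d'\rangle\le0$ and $\chi-\chi'=B^\top(V-V')-\xi+\lambda(d-d')$. Therefore
$$\lambda D^2\le\|\xi\|_2D+H^2p\,(\|\xi\|_2+\lambda D).$$
With $\alpha=\|\xi\|_2/\lambda$ and $\beta=H^2p$, this reads $D^2\le(\alpha+\beta)D+\alpha\beta$. Hence $D\le\frac32(\alpha+\beta)$, which gives the claim. ∎

## B Proofs for Delayed Repeated Retraining (Section 3)

At the start of block $i$, let $x$ be the current environment and define
$$a_i=\|d^{(i)}-d_S\|_2,\qquad e_i=\omega L\|x-M(d^{(i)})\|.$$
We have $a_0\le\Delta_0$. By (1), $e_0\le\omega(\Delta_0+Ka_0)\le2K\omega\Delta_0$. Lemma 1 below gives
$$a_{i+1}\le(1-\eta(1-q))a_i+\eta(e_i+\xi_i),\qquad e_{i+1}\le\epsilon^ke_i+K\omega\eta\,(2a_i+e_i+\xi_i),\tag{2}$$
where $\xi_i$ is an estimation error. In the exact setting $\xi_i=0$.

**Proof of Theorem 1.** Let $s=1-q$ and $V_i=\max(a_i,2e_i/s)$. Since $K\omega\eta=s(1-\epsilon^k)/10$, (2) yields
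$$a_{i+1}\le\Big(1-\frac{\eta s}2\Big)V_i,\qquad \frac{2e_{i+1}}s\le\Big(\epsilon^k+\frac{1-\epsilon^k}5\cdot\frac52\Big)V_i=\Big(1-\frac{1-\epsilon^k}2\Big)V_i .$$
We have $\eta s/2=s^2/(20\Lambda)$ and $1-\epsilon^k=K\omega/\Lambda\ge1/\Lambda$. Thus $V_{i+1}\le(1-s^2/(20\Lambda))V_i$, and $V_0\le4K\omega\Delta_0/s$. For DRR, the condition $K\omega\ge1$ is $k\le k^*$, and $k\Lambda=\Psi(k)$. ∎

**Proof of Theorem 2.** Let $V_i=\max(a_i,e_i/\nu)$, so that $V_0\le\Delta_0$. Since $\epsilon^k\le\omega\le K\omega\le\nu^2/4$, (2) gives
$$a_{i+1}\le qa_i+e_i+\xi_i,\qquad e_{i+1}\le\tfrac{\nu^2}2(a_i+e_i+\xi_i).$$
Hence
$$V_{i+1}\le(q+\nu)V_i+\xi_i.\tag{3}$$
The theorem is the case $\xi_i=0$. ∎

**Proof of Theorem 3.** Only rounds $g\ge k$ of a block are used, so Lemma 1 applies with $\omega=\epsilon^k$, and (3) holds.

The estimation errors are martingale differences, the projection is nonexpansive in $\|\cdot\|_2$, and $\|\cdot\|\le\sqrt2\|\cdot\|_2$. Therefore
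$$\mathbb E\xi_i\le L\sigma\sqrt{2/(mn_i)}\le\nu D(1-\nu)^i.$$
Since $q+2\nu=1-\nu$, induction gives $\mathbb EV_i\le D(1-\nu)^i$.

Let $N\le\lceil\nu^{-1}\ln(D/\delta)\rceil$ be the first index with $D(1-\nu)^N\le\delta$. The total length of the first $N$ blocks is at most
$$Nk+\frac{2L^2\sigma^2}{m\nu^2}\sum_{i<N}\frac1{D^2(1-\nu)^{2i}}\le Nk+\frac{2L^2\sigma^2}{m\nu^3\delta^2}.\qquad∎$$

It remains to prove the lemma.

**Lemma 1.** *Suppose block $i$ lasts at least $k$ rounds. Let $\bar x$ be a convex combination of its environments whose weights satisfy $\sum_gw_g\epsilon^g\le\omega$. If $d^{(i+1)}=(1-\eta)d^{(i)}+\eta G(\tilde x)$ for some $\tilde x\in\mathcal X$, then (2) holds with $\xi_i=L\|\tilde x-\bar x\|$.*

*Proof.* Each round of the block shrinks the distance to $M(d^{(i)})$ by the factor $\epsilon$. Hence $\|G(\tilde x)-G(M(d^{(i)}))\|_2\le e_i+\xi_i$, and Assumption 3 gives $\|G(\tilde x)-d_S\|_2\le qa_i+e_i+\xi_i$. This proves the first inequality.

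It also shows that $\|d^{(i+1)}-d^{(i)}\|_2\le\eta(2a_i+e_i+\xi_i)$. By (1), $e_{i+1}\le\epsilon^ke_i+K\omega\|d^{(i+1)}-d^{(i)}\|_2$, which proves the second inequality. ∎

## C Proof for Learners with a Short Clock (Theorem 4)

### C.1 Preparations for the Proof

Both lower bounds use the following MDPs. Every state is absorbing, $\rho$ is uniform, and $A=\{+,-\}$. We introduce coordinates $u,y,z\in\mathbb R^S$ by
$$d(s,\pm)=\frac1{2|S|(1-\gamma)}\pm\frac{u(s)}{\sqrt2},\qquad r(s,\pm)=\frac12+\frac\lambda{\sqrt2}\big(z(s)\pm y(s)\big).$$

The set $\mathcal D$ of occupancy measures is the cube $\|u\|_\infty\le\bar u$, where $\bar u=1/(\sqrt2|S|(1-\gamma))$. We have $\|d-d'\|_2=\|u-u'\|_2$. Up to terms that do not depend on $u$, the regularized objective is $\lambda\langle u,y\rangle-\frac\lambda2\|u\|_2^2$. So $G$ clips $y$ to the cube. The vector $z$ is observed but does not affect $G$, and it will serve as the memory of the environment.

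Identify $x$ with $(z,y)$, and write $|x|$ for its Euclidean norm. Then $\|r-r'\|_2=\lambda|x-x'|$. Let $\mathcal X=\{|x|\le1/(2\lambda)\}$, on which all rewards lie in $[0,1]$. We take $x_0=0$ and $L=1/\lambda$, and put
$$\kappa=K(1-\epsilon),\qquad c=\sqrt{1-\epsilon^2}.$$

Suppose a map $F$ is $\kappa$-Lipschitz in $u$ and $\epsilon$-Lipschitz in $x$ in these coordinates, and that
$$|F(u,0)|\le(1-\epsilon)/(2\lambda)\quad\text{for all }u.\tag{4}$$
Then $F$ preserves $\mathcal X$ and satisfies Assumption 1 with $\iota=\lambda\kappa$, so $L\iota/(1-\epsilon)=K$. (Rank et al. also require $\iota<1$, which holds when $\lambda<1/\kappa$.) Moreover,
$$\Delta_0=|x_S|\le|F(u_S,0)|/(1-\epsilon).\tag{5}$$

### C.2 The Hard Instances

Let $|S|=2k$ and name the memory coordinates $z=(a,b_1,\dots,b_k,p_1,\dots,p_{k-1})$. In the rest of Appendix C, $u$ and $y$ denote the scalars $u(1)$ and $y(1)$. The response ignores the other entries of $u$ and sets the other entries of $y$ to zero.

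Put $\beta=\epsilon^k$ and $\bar\beta=\sqrt{1-\beta^2}$. An instance has four parameters:
$$\theta\in[-0.9,\,0.9],\qquad\phi\in\{0,\tfrac14\},\qquad j\in\{0,\dots,k-1\},\qquad h\in\mathbb R\text{ small}.$$
With the abbreviations $p_0=h$ and $o=\bar\beta b_k-\beta ca$, its response is
$$\begin{aligned}
a^+&=\epsilon^2a+\kappa\,\mathrm{clip}_{[-\varrho,\varrho]}(u),\\
b_1^+&=\epsilon(\bar\beta ca+\beta b_k),\\
b_{i+1}^+&=\epsilon b_i,\qquad p_i^+=\tfrac\epsilon2p_{i-1}\qquad(1\le i<k),\\
y^+&=\epsilon^2y+\epsilon c\,(\theta o+\phi p_j).
\end{aligned}\tag{6}$$
We take $\varrho>0$ and $|h|$ small enough for (4). The signal $o$ is the transient reaction to the learner. The signal $p_j$ is a permanent shift that reaches $y$ in round $j+1$.

*Assumption 1.* The map is clearly $\kappa$-Lipschitz in $u$. It is affine in $x$, so to bound its Lipschitz constant in $x$ we set $u=h=0$. Then
$$(a^+)^2+(b_1^+)^2=\epsilon^2(a^2+b_k^2-o^2).$$
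Using Cauchy–Schwarz twice, with $\epsilon^2+c^2=1$ and $\theta^2+2\phi^2\le1$, we also get
$$(y^+)^2\le\epsilon^2\big(y^2+(\theta o+\phi p_j)^2\big)\le\epsilon^2\big(y^2+o^2+\tfrac12p_j^2\big).$$
Adding the remaining coordinates gives $|x^+|\le\epsilon|x|$.

*Assumption 3.* At a fixed point of (6) we have $b_k=\beta(\bar\beta ca+\beta b_k)$, which is equivalent to $o=0$. The limiting value of $y$ is therefore
$$y_\infty=\phi h\,\epsilon(\epsilon/2)^j/c,$$
whatever policy is deployed. So Assumption 3 holds with $q=0$. For small $h$ we have $u_S=y_\infty$, and (5) gives $\Delta_0=O(|h|)$.

*Transfer function.* We identify a sequence $(f_t)_{t\ge1}$ with the formal series $\sum_tf_t\zeta^{t-1}$. In the absence of clipping, (6) gives
$$a=\frac{\kappa\,u}{1-\epsilon^2\zeta},\qquad b_k=\frac{\beta\bar\beta\zeta^k}{1-\beta^2\zeta^k}\,ca,\qquad o=\frac{\beta(\zeta^k-1)}{1-\beta^2\zeta^k}\,ca.$$
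Hence
$$y=\theta Hu+y_\infty E\,\frac{\zeta^j}{1-\zeta},\tag{7}$$
where
$$H=(\zeta^k-1)W,\qquad W=\frac{\kappa\epsilon c^2\beta\,\zeta}{(1-\epsilon^2\zeta)^2(1-\beta^2\zeta^k)},\qquad E=\frac{c^2}{1-\epsilon^2\zeta}.$$
These three functions are holomorphic for $|\zeta|<\epsilon^{-2}$, and $E(1)=1$. Since $\epsilon\ge1/2$ and $\beta\le\epsilon$,
$$k\,W(1)=\frac{\epsilon}{(1+\epsilon)(1+\beta)}\,\Psi(k)\ge\frac29\,\Psi(k).\tag{8}$$

### C.3 Proof of Theorem 4

Suppose that a smooth $k$-periodic learner has time constant $\mathsf T<\Psi(k)/5$. The function $\Psi$ is decreasing on $(0,\infty)$, so
$$\Psi(k)\ge\Psi(k^*)\ge\tau\ln K>\tfrac52\tau.$$
We may therefore increase $\mathsf T$ and assume $\tau/2\le\mathsf T<\Psi(k)/5$.

Let $\mathcal O$ be the ring of power series that converge for $|\zeta|<e^{1/\mathsf T}$. Since $e^{1/\mathsf T}\le\epsilon^{-2}$, it contains $H$, $W$, $E$ and $1/E$.

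**Step 1: Linearization.** For $h=0$ we have $\Delta_0=0$. Definition 1 then forces $d_t=d_S$, and so $x_t=0$, for all $t$. The learner is differentiable at this constant history. By induction and the chain rule, every $u_t$ and $x_t$ is differentiable in $h$ at $0$. We denote these derivatives by dots.

Call a linear operator on sequences *admissible* if its output at time $t$ depends only on inputs before time $t$, and it commutes with multiplication by $\zeta^k$. If $\mathcal A$ is admissible, then $I-\mathcal A$ has the formal inverse $\sum_n\mathcal A^n$.

By periodicity, $\partial\Phi_{t+k}/\partial x_{s+k}=\partial\Phi_t/\partial x_s$ at the constant history, for $1\le s<t$. Hence
$$\dot u=\mathcal A_1\dot y+\mathcal A_2(\dot a,\dot b)+\mathcal A_3\dot p,$$
with admissible operators that do not depend on the instance.

By (6), $(\dot a,\dot b)=\mathcal B\dot u$, where $\mathcal B$ multiplies by fixed power series. Neither $\mathcal B$ nor $\dot p$ depends on $(\theta,\phi,j)$. Solving for $\dot u$ gives
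$$\dot u=\mathcal C\dot y+g,\qquad \mathcal C=(I-\mathcal A_2\mathcal B)^{-1}\mathcal A_1,$$
where the admissible operator $\mathcal C$ and the sequence $g$ do not depend on $(\theta,\phi,j)$.

Define $\mathcal T_\theta=(I-\theta\mathcal CH)^{-1}\mathcal C$. Substituting the derivative of (7), we obtain
$$\dot u=\dot y_\infty\,\mathcal T_\theta\Big(E\frac{\zeta^j}{1-\zeta}\Big)+(I-\theta\mathcal CH)^{-1}g .$$

Now divide the bound in Definition 1 by $|h|$ and let $h\to0$. This gives $|\dot u_t-\dot y_\infty|=O(e^{-t/\mathsf T})$, and so $\dot u-\dot y_\infty/(1-\zeta)\in\mathcal O$. Subtract the case $\phi=0$, where $\dot y_\infty=0$, from the case $\phi=\frac14$, where $\dot y_\infty\ne0$. The term containing $g$ cancels, and we get
$$\mathcal T_\theta\Big(E\frac{\zeta^j}{1-\zeta}\Big)-\frac1{1-\zeta}\in\mathcal O\qquad(|\theta|\le0.9,\ 0\le j<k).\tag{9}$$
Multiplying the case $j=0$ by $\zeta^k$ shows that (9) also holds for $j=k$.

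**Step 2: Lifting.** Put $Z=\zeta^k$ and $R=e^{k/\mathsf T}$. Every series can be written uniquely as $\sum_{i<k}\zeta^if_i(Z)$, and we identify it with the vector $(f_0,\dots,f_{k-1})$. It lies in $\mathcal O$ exactly when all $f_i$ converge for $|Z|<R$.

Admissible operators and multiplications by power series now become $k\times k$ matrices of power series in $Z$, which we mark with hats. We call such a matrix *holomorphic* if its entries converge for $|Z|<R$. Multiplication by an element of $\mathcal O$ has a holomorphic matrix.

Subtracting (9) for consecutive values of $j$ gives $\mathcal T_\theta(E\zeta^j)\in\mathcal O$ for $0\le j<k$. These series are the columns of $\hat{\mathcal T}_\theta\hat E$. Since $1/E\in\mathcal O$, the matrix $\hat{\mathcal T}_\theta$ is holomorphic. In particular, so is $\hat{\mathcal C}=\hat{\mathcal T}_0$.

The series $(1-Z)/(1-\zeta)$ corresponds to the all-ones vector $\mathbf 1$. For $f\in\mathcal O$, the series $(f-f(1))(1-Z)/(1-\zeta)$ lies in $(1-Z)\mathcal O$. Evaluating at $Z=1$ gives $\hat f(1)\mathbf 1=f(1)\mathbf 1$.

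Take $\theta=0$ and $j=0$ in (9), multiply by $1-Z$, and evaluate at $Z=1$. Because $E(1)=1$, this yields $\hat{\mathcal C}(1)\mathbf 1=\mathbf 1$.

**Step 3: The loop matrix.** Consider the holomorphic matrix
$$Q(Z)=0.9\,\hat{\mathcal C}(Z)\hat H(Z)=0.9\,(Z-1)\,\hat{\mathcal C}(Z)\hat W(Z).$$
By Step 2,
$$Q(1)=0,\qquad Q'(1)\mathbf 1=0.9\,W(1)\,\mathbf 1 .$$

The definition of $\mathcal T_\theta$ gives the formal identity
$$(I-\theta\hat{\mathcal C}\hat H)(I+\theta\hat{\mathcal T}_\theta\hat H)=I.$$
Both factors are holomorphic, so the identity holds at every point with $|Z|<R$. As $\theta$ ranges over $[-0.9,0.9]$, it shows that $Q(Z)$ has no real eigenvalue of modulus at least $1$.

Lemma 2 below now gives $0.9\,W(1)\sinh(k/\mathsf T)\le1$. Using $\sinh s\ge s$ and (8), we conclude that
$$\mathsf T\ge0.9\,k\,W(1)\ge\Psi(k)/5,$$
which is a contradiction. ∎

The proof used the following form of the Schwarz lemma.

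**Lemma 2.** *Let $Q$ be a holomorphic $k\times k$ matrix function on $|Z|<R$, where $R>1$. Suppose that $Q(1)=0$ and that all eigenvalues of every $Q(Z)$ lie in $\Omega=\mathbb C\setminus\big((-\infty,-1]\cup[1,\infty)\big)$. Then every eigenvalue of $Q'(1)$ has modulus at most $2/(R-R^{-1})$.*

*Proof.* For $w\in\Omega$, the principal root $s=\sqrt{1-w^2}$ has positive real part. So $\psi(w)=w/(1+s)$ is holomorphic on $\Omega$, with $|\psi(w)|^2=|1-s|/|1+s|<1$, $\psi(0)=0$ and $\psi'(0)=\frac12$.

The map $\mu(\xi)=R(R\xi+1)/(R+\xi)$ sends the unit disc onto $|Z|<R$, with $\mu(0)=1$ and $\mu'(0)=R-R^{-1}$. By the holomorphic functional calculus,
$$Y(\xi)=\psi\big(Q(\mu(\xi))\big)/\xi$$
is holomorphic on the unit disc. Its eigenvalues have modulus below $1/|\xi|$, and $Y(0)=\frac12(R-R^{-1})Q'(1)$.

Apply the maximum principle to $\operatorname{tr}Y(\xi)^n$ on circles whose radii tend to $1$. This gives $|\operatorname{tr}Y(0)^n|\le k$ for all $n$. If $\alpha_1,\dots,\alpha_k$ are the eigenvalues of $Y(0)$, then
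$$\sum_n\operatorname{tr}Y(0)^n\,\xi^n=\sum_i\frac1{1-\alpha_i\xi}$$
has no pole in the unit disc. Hence $|\alpha_i|\le1$ for all $i$. ∎

## D Proof for Arbitrary Learners (Theorem 5)

We use the coordinates of Appendix C.1. Let
$$\ell=\Big\lfloor\tau\ln\frac{K}{(1+\epsilon)q}\Big\rfloor .$$
Then $\ell\ge3$, $\ \ell+1\ge\tau\ln\frac K{2q}$, and $q\le\epsilon^\ell\kappa/c^2$.

**The instances.** Let $B$ be a large integer, $n=(N+1)B$ and $|S|=\ell n$. Write the memory as $z=(a,b_1,\dots,b_{\ell-1})$, with each part in $\mathbb R^n$. Now $u,y\in\mathbb R^n$ denote the entries at the first $n$ states. As before, the other entries of $u$ are ignored and those of $y$ are set to zero.

Let $v_1,\dots,v_{N+1}\in\mathbb R^n$ be supported on fixed disjoint blocks of size $B$, with independent uniform entries $\pm B^{-1/2}$. These vectors are orthonormal. For a small $\varrho\in(0,\bar u]$, let $\Pi$ be the projection onto the Euclidean ball of radius $\varrho$, and put
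$$h=(1-q)\varrho,\qquad\vartheta=\tfrac14(1-q)q^Nh,\qquad\Gamma=\epsilon^{\ell-1}\kappa/c,$$
$$f(u)=\sum_{i=1}^N\big(\langle v_i,u\rangle-\vartheta\big)_+\,v_{i+1}.$$
The map $f$ is $1$-Lipschitz and $f(0)=0$. The response is
$$\begin{aligned}
a^+&=\epsilon^2a+\kappa\,\Pi u,\qquad b_1^+=\epsilon c\,a,\qquad b_{i+1}^+=\epsilon b_i\quad(1\le i\le\ell-2),\\
y^+&=\epsilon^2y+c^2\big(hv_1+qf(b_{\ell-1}/\Gamma)\big).
\end{aligned}$$

**The assumptions hold.** The response is $\kappa$-Lipschitz in $u$. Let $\Delta$ denote differences between two environments under the same $u$. Then $|\Delta a^+|^2+|\Delta b_1^+|^2=\epsilon^2|\Delta a|^2$. Since $c^2q/\Gamma\le\epsilon c$,
$$|\Delta y^+|^2\le\epsilon^2\big(\epsilon|\Delta y|+c|\Delta b_{\ell-1}|\big)^2\le\epsilon^2\big(|\Delta y|^2+|\Delta b_{\ell-1}|^2\big).$$
So the response is $\epsilon$-Lipschitz in $x$.

Also $|F(u,0)|\le\kappa\varrho+c^2h\le(1-\epsilon)(K+2)\varrho$. This gives (4) for small $\varrho$, and (5) gives $\Delta_0\le(K+2)\varrho$.

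The limiting value of $y$ under $u$ is $hv_1+qf(\Pi u)$. Its norm is at most $\varrho\le\bar u$, so $G$ does not clip it. Thus $G\circ M$ is a $q$-contraction, and $\|u_S\|_2\le\varrho$.

The coefficients $s_i=\langle v_i,u_S\rangle$ satisfy $s_1=h$ and $s_{i+1}\ge q(s_i-\vartheta)$. Therefore
$$s_{N+1}\ge q^Nh-\frac\vartheta{1-q}=\tfrac34q^Nh.\tag{10}$$

**Each direction takes $\ell+1$ rounds to find.** For $1\le j\le N+1$, let $t_j=(j-1)(\ell+1)+1$. Define *run $j$* as the run of the learner, with the same random seed, in which $v_j,\dots,v_{N+1}$ are replaced by zero. Its deployments $u^{[j]}_t$ are independent of $v_j$. By Hoeffding's inequality,
$$\Pr\big(\langle v_j,\Pi u_t^{[j]}\rangle>\vartheta\big)\le\exp\big(-B\vartheta^2/(2\varrho^2)\big).$$
The ratio $\vartheta/\varrho$ depends only on $q$ and $N$. So for large $B$, a union bound shows that with probability at least $1/2$,
$$\langle v_j,\Pi u_t^{[j]}\rangle\le\vartheta\qquad\text{for all }j\le N+1\text{ and }t\le t_j.\tag{11}$$

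We claim that under (11), whenever $t\le t_j$, the true run and run $j$ have the same $x_0,\dots,x_{t-1}$, and hence the same $u_1,\dots,u_t$. We use induction on $t$, for all $j$ at once. The case $t=1$ is immediate.

Suppose the claim holds up to $t$, and let $t+1\le t_j$, so that $j\ge2$. The two values of $x_t$ can differ only through the terms of $f(b_{\ell-1}/\Gamma)$ with index $i\ge j-1$, evaluated at time $t-1$. At that time,
$$b_{\ell-1}/\Gamma=\sum_{1\le s\le t-\ell}c^2\epsilon^{2(t-\ell-s)}\,\Pi u_s .$$
The coefficients are nonnegative and sum to at most $1$. Every $s$ in this sum satisfies $s\le t_{j-1}\le t_i$, so $u_s=u_s^{[i]}$ by the induction hypothesis. By (11), $\langle v_i,b_{\ell-1}/\Gamma\rangle\le\vartheta$. The terms in question therefore vanish, which proves the claim.

**Conclusion.** Under (11), every $t\le t_{N+1}$ satisfies $\langle v_{N+1},\Pi u_t\rangle\le\vartheta\le\frac14q^Nh$. Using $\Pi u_S=u_S$ and (10),
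$$\|d_t-d_S\|_2\ge\|\Pi u_t-u_S\|_2\ge\tfrac12q^Nh\ge\frac{1-q}{2(K+2)}\,q^N\Delta_0 .$$
By averaging, there is a fixed choice of the $v_j$ for which this holds with probability at least $1/2$ over the seed. Since $t_{N+1}>N(\ell+1)\ge N\tau\ln\frac K{2q}$, the first statement follows.

Finally, $\Delta_0>0$, so a learner with time constant $\mathsf T$ must satisfy
$$Ce^{-N(\ell+1)/\mathsf T}\ge\frac{1-q}{4(K+2)}\,q^N\quad\text{for every }N.$$
Letting $N\to\infty$ gives $\mathsf T\ge(\ell+1)/\ln(1/q)$, which proves the second statement. ∎
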